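\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,framed,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\AoI}{\mathsf{AoI}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\LCS}{\mathrm{LCS}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Good}{\textsf{Good}}
\newcommand{\Bad}{\textsf{Bad}}
\allowdisplaybreaks

\begin{document}
\title{Tight Competitive Ratios for Age-of-Information over Adversarial Channels with Any Number of Random Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a base station that updates $N$ users over adversarial binary erasure channels. It makes one transmission per slot and receives acknowledgements, but has no channel state information. For the total Age of Information (AoI), the best competitive ratio was known to lie between roughly $N/2$ and $2N^2$. We first show that it equals $N^2$ exactly for deterministic policies. Next, we let the scheduler draw one of $K$ keys, once for the entire horizon, against an oblivious adversary who knows the policy but not the key. We prove that the optimal ratio is $\Theta(N+N^2/K)$ for every $K$. The upper bound is attained by a round-robin policy with dyadic time-outs. Thus $\lfloor\log_2N\rfloor$ random bits in total match unlimited randomness up to a constant factor, and $\log_2N-O(1)$ bits are necessary for this. Finally, for $N\to\infty$ and $K\le N/(\log_2N)^{66}$, we show that the optimal ratio is $(1+o(1))N^2/K$.
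\end{abstract}

\section{Introduction and Related work}
The Age-of-Information (AoI) of a receiver measures how old its most recent update is \cite{kaul}. Schedulers for this metric are well developed when the channels are stationary \cite{kadota}. Their guarantees say little, however, about links that are blocked unpredictably or jammed on purpose.

For such links, Banerjee, Bhattacharjee and Sinha \cite{BBS} introduced a model in which an adversary selects the channel states of $N$ users, and an online scheduler is compared with the best schedule in hindsight. They proved that the Max-Age (\textsf{MA}) policy is $2N^2$-competitive for the total AoI, and that no policy, even a randomized one, has a ratio below $\frac N2+\frac1{2N}$ \cite[Theorems 3 and 5]{BBS}. They left the gap as an open problem. Sinha and Bhattacharjee \cite{SB} extended the bound $2N^2$ to mobile users. The quadratic order is known to be tight for this particular policy \cite{SB,MBS}, which does not rule out a better policy.

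Other work changes the problem. The paper \cite{BS} treats the maximum age. The paper \cite{MBS} reveals the current channel states to the scheduler and obtains the ratios $2$ and $8/3$ for two and three users. Banerjee and Ulukus \cite{BU} show that scheduling a uniformly random user helps against a jammer with a limited budget. They bound the age itself rather than a competitive ratio, and their scheduler uses fresh randomness in every slot.

In this paper, we show that both ends of the gap in \cite{BBS} have the right order, for different classes of policies, and that the number of random bits determines where a scheduler can lie between them. Online algorithms whose total randomness does not grow with the input are called \emph{barely random} \cite{RWS}. Cosson and Massouli\'e \cite{CM} construct order-optimal algorithms of this kind for finite metrical task systems, viewing them as teams of deterministic agents. We take the same view. Their agents, however, all observe the input and can coordinate. Here, the run with a given key sees only its own acknowledgements, so it cannot tell what the runs with the other keys would be doing.

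\subsection*{Our contributions:}
Let $\eta_K(N)$ be the optimal competitive ratio of a policy that chooses at random among $K$ deterministic policies, against an oblivious adversary.
\begin{itemize}
\item We prove that $\eta_1(N)=N^2$. This closes the gap of \cite{BBS} for deterministic policies and shows that \textsf{MA} is optimal among them.
\item We prove that $\eta_K(N)=\Theta(N+N^2/K)$, with absolute constants, for all $N\ge2$ and $K\ge1$. The policy is explicit and needs only a clock and acknowledgements.
\item We prove that $\eta_K(N)=(1+o(1))N^2/K$ when $N\to\infty$ and $K\le N/(\log N)^{66}$. In this range, each additional bit asymptotically halves the ratio.
\end{itemize}
Section \ref{sec:model} sets up the model and presents the first two results, and Section \ref{sec:sharp} presents the third. Section \ref{sec:concl} lists open problems. The proofs are in the Appendix. All logarithms are to the base $2$.

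\section{AoI Minimization with a Finite Key}\label{sec:model}
We use the adversarial model of \cite{BBS} and keep track of the randomness of the scheduler.

\paragraph{Channel model}
A Base Station (BS) serves $N\ge2$ User Equipments (UEs), numbered $0,\dots,N-1$, in the slots $t=1,\dots,T$. In each slot, the channel of each UE is \Good\ or \Bad. We write $\sigma$ for the entire sequence of states. The BS always has a fresh packet and may send it to at most one UE per slot. The transmission succeeds exactly when the channel of that UE is \Good. The BS learns the outcome at the end of the slot and observes nothing else.

\paragraph{System states}
The age of $\mathrm{UE}_i$ starts at $h_i(1)=1$. We have $h_i(t+1)=1$ if $\mathrm{UE}_i$ receives a packet in slot $t$, and $h_i(t+1)=h_i(t)+1$ otherwise. The cost of a schedule is
\[
\AoI(\sigma)=\sum_{t=1}^T\sum_{i=0}^{N-1}h_i(t).
\]
The least cost achievable with full knowledge of $\sigma$ is $\OPT(\sigma)$.

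\paragraph{Policy space and performance metric}
A \emph{$K$-key policy} $\mathcal A$ is a probability distribution on at most $K$ deterministic online policies, indexed by a \emph{key} $a$. The key is drawn once, before the first slot. A policy that uses $b$ random bits in total is thus a $2^b$-key policy. With $\AoI_a(\sigma)$ denoting the cost under the key $a$, the competitive ratio is
\[
\eta^{\mathcal A}=\sup_\sigma\frac{\E_a\,\AoI_a(\sigma)}{\OPT(\sigma)},
\]
where $\sigma$ ranges over sequences of all finite lengths. We let $\eta_K(N)$ be the infimum of $\eta^{\mathcal A}$ over all $K$-key policies.

The adversary in this definition is \emph{oblivious}. It knows $\mathcal A$ and has unlimited computing power, but it fixes $\sigma$ without seeing the key or the transmissions. For $K=1$ it can predict every decision, and so it coincides with the omniscient adversary of \cite{BBS}.

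\paragraph{The ideal cost}
Let $g_i(t)$ be the age that $\mathrm{UE}_i$ would have if it received a packet in every one of its \Good\ slots. Every schedule has $h_i(t)\ge g_i(t)$. Hence
\begin{equation}\label{eq:ideal}
\Lambda(\sigma)\equiv\sum_{t=1}^T\sum_{i=0}^{N-1}g_i(t)\le\OPT(\sigma).
\end{equation}
All our upper bounds are proved against $\Lambda$, and none of our policies needs to know $T$.

\subsection{Converse and Achievability}
\begin{framed}
\begin{theorem}[Converse]\label{thm:lb}
For all $N\ge2$ and $K\ge1$,
\[
\eta_K(N)\ge\max\Big\{1+\frac{N^2-1}{K},\ \frac N2\Big\}.
\]
\end{theorem}
\end{framed}
The proof is in Appendix \ref{app:lb}. The second term is due to \cite{BBS}. For the first, we jam the UE that the most likely key is about to schedule. This adversary is used in \cite{BBS} for the throughput objective. We make it pause periodically, which keeps the offline cost small whatever the policy does.

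The \textsf{MA} policy schedules a UE of the highest age, breaking ties by a fixed order. A sharper form of the interval argument of \cite{BBS} shows that it meets the converse for $K=1$.
\begin{framed}
\begin{theorem}[Achievability, deterministic]\label{thm:ma}
For every $\sigma$, the cost of \textsf{MA} is at most $N^2\Lambda(\sigma)$. Hence $\eta_1(N)=N^2$ for all $N\ge2$.
\end{theorem}
\end{framed}
The proof is in Appendix \ref{app:ma}.

\paragraph*{Discussion}
One might try to use a key as the seed of a pseudo-random schedule. Against an adversary with unlimited computing power, this fails for every seed length.
\begin{framed}
\begin{proposition}\label{prop:open}
For $N\ge2$ and any finite $K$, a $K$-key policy that ignores the acknowledgements has an infinite competitive ratio.
\end{proposition}
\end{framed}
The proof is in Appendix \ref{app:open}. The difficulty is therefore the following. A policy can charge its cost to $\Lambda$ when it stays with a UE through a long outage. To gain a factor of $K$, the runs with different keys must avoid charging the same outages, although they cannot observe one another. The next policy achieves this with the common clock.

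\paragraph*{The policy \textsf{DRR} (Dyadic Round Robin)}
Let $m$ be the odd number in $\{N,N+1\}$, and let $\lambda(s)$ be the largest power of two that divides $s$. The key is a number $a\in\{0,\dots,N-1\}$. The BS is \emph{free} at slot $1$. Whenever it is free at a slot $s$, it computes $i=(s+a)\bmod m$ and acts as follows.
\begin{itemize}
\item If $i<N$, it transmits to $\mathrm{UE}_i$ in the slots $s,s+1,\dots$, until a transmission succeeds or $\lambda(s)$ attempts have been made.
\item If $i=N$, it idles for one slot.
\end{itemize}
In either case, the BS is free again in the following slot.

The time-outs $1,2,1,4,1,2,1,8,\dots$ are similar in spirit to the universal restart sequence of Luby, Sinclair and Zuckerman \cite{LSZ}. Here they are indexed by the clock rather than by the number of attempts, and this is what separates the keys.
\begin{framed}
\begin{theorem}[Achievability, any number of keys]\label{thm:drr}
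Under \textsf{DRR}, for all $N\ge2$ and every $\sigma$,
\[
\sum_{a=0}^{N-1}\AoI_a(\sigma)\le10(N+2)^2\,\Lambda(\sigma).
\]
\end{theorem}
\end{framed}
The proof is in Appendix \ref{app:drr}. By Theorem \ref{thm:lb}, any single key can be made to pay nearly $N^2\,\OPT$. Theorem \ref{thm:drr} says that all $N$ keys \emph{together} never pay more than a constant times this amount. Drawing the key uniformly from $\min\{K,N\}$ values gives our main result.
\begin{framed}
\begin{corollary}\label{cor:main}
For all $N\ge2$ and $K\ge1$,
\[
\max\Big\{\frac{N^2}{K},\frac N2\Big\}\le\eta_K(N)\le\frac{10(N+2)^2}{\min\{K,N\}}.
\]
In particular, $\eta_K(N)=\Theta(N+N^2/K)$.
\end{corollary}
\end{framed}
Thus $\lfloor\log N\rfloor$ bits give the ratio $O(N)$, and this ratio requires $\log N-O(1)$ bits. The lower bound $N/2$ holds with unlimited randomness, so further bits can improve only the constant.

\subsubsection*{Effect of mobility}
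In the multi-cell model of \cite{BS,SB}, the adversary also moves the UEs among several BSs. Our bounds on $\eta_K(N)$ hold there too, provided that the BSs have a common controller. For the converse, the adversary keeps all UEs in one cell. For achievability, the controller runs the single-cell policy and transmits through the BS that covers the selected UE. Inequality \eqref{eq:ideal} holds for any number of cells.

\section{The Optimal Leading Constant}\label{sec:sharp}
We now remove the factor $10$ when $K$ is somewhat smaller than $N$. All ages are equal at the start, so the tie-breaking order of \textsf{MA} becomes the cyclic order in which it serves the UEs from then on. It is enough to let the key select this order.
\begin{framed}
\begin{theorem}[Achievability, sharp constant]\label{thm:sharp}
There are absolute constants $C$ and $N_0$ such that the following holds. If $N\ge N_0$ and $1\le K\le N/(\log N)^{66}$, there are orders $\pi_1,\dots,\pi_K$ of the UEs for which the corresponding \textsf{MA} policies satisfy, for every $\sigma$,
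\[
\sum_{a=1}^K\AoI_a(\sigma)\le\Big(1+\frac C{\log N}\Big)N^2\Lambda(\sigma).
\]
Hence, in this range,
\[
\frac{N^2}K\le\eta_K(N)\le\Big(1+\frac C{\log N}\Big)\frac{N^2}K.
\]
\end{theorem}
\end{framed}
The proof is in Appendices \ref{app:orders} and \ref{app:sharp}. The statement is asymptotic, and we have not optimized the exponent $66$. For any fixed $\theta<1$ and large $N$, it covers all $K\le N^\theta$.

The orders come from the probabilistic method and do not depend on $\sigma$ or $T$. The idea of giving asynchronous agents well-chosen permutations, so that they seldom duplicate work, goes back to Anderson and Woll \cite{AW}. Beame, Blais and Huynh-Ngoc \cite{BBH} study families of permutations whose pairs have only short common subsequences. We need bounds for all subfamilies, and must apply them at all time scales at once.

\section{Conclusion and Future Work}\label{sec:concl}
Without channel state information, the optimal competitive ratio for the total AoI is $N^2$ for deterministic policies, and $\Theta(N+N^2/K)$ with $K$ keys against an oblivious adversary. We have determined the leading constant for $K=1$ and, asymptotically, for $K\le N/(\log N)^{66}$. We do not know whether $\eta_K(N)\sim N^2/K$ for all $K=o(N)$, or whether explicit orders achieve Theorem \ref{thm:sharp}. It would also be useful to have a multi-cell version of \textsf{DRR} that needs no common controller.

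\section{Appendix}
Throughout, $f(x)=x(x+1)/2$. Given a schedule and a UE, cut the horizon after each slot in which that UE receives a packet. We call the resulting non-empty intervals its \emph{epochs}. An epoch of length $R$ contributes $f(R)$ to the cost. A schedule with $k$ successful transmissions has at most $k+N$ epochs, of total length $NT$. By the Cauchy--Schwarz inequality, it satisfies
\begin{equation}\label{eq:count}
\AoI(\sigma)\ge\frac{(NT)^2}{2(k+N)}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:lb}}\label{app:lb}
\begin{lemma}\label{lem:opt}
If at most one channel is \Bad\ in each slot, then $\OPT\le\Lambda+N(N-1)T/2$.
\end{lemma}
\begin{IEEEproof}
Keep the UEs in a queue. In each slot, serve the first UE that has a \Good\ channel and move it to the back. The served UE is in position $1$ or $2$. Thus a UE in a position $p\ge2$ is either served or moves forward by one place. By induction on time, the UE in position $p\ge2$ has age at most $N-p+1$.

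A UE has age at most $N$ when it reaches position $1$. It stays there only through \Bad\ slots, in which $h_i$ and $g_i$ both grow by one. So the UE in position $1$ has $h_i(t)\le N-1+g_i(t)\le\sum_jg_j(t)$. The other ages add up to at most $N(N-1)/2$. Summing over $t$ proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:lb}]
Fix a $K$-key policy $\mathcal A$ and a key $a$ of probability at least $1/K$. Let $T=F^2$, and divide the horizon into $F$ frames of $F$ slots each. We build $\sigma$ slot by slot, simulating the deterministic policy with the key $a$. In the last slot of a frame, all channels are \Good. In every other slot, the UE scheduled by that policy (if any) is \Bad\ and all others are \Good. The resulting sequence does not depend on the key actually drawn.

Under the key $a$ there are at most $F$ successes, so \eqref{eq:count} gives
\[
\AoI_a(\sigma)\ge\frac{N^2T^2}{2(F+N)}.
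\]
In the $k$th slot of a frame, at most one UE has $g_i>1$, and that UE has $g_i\le k$. Hence $\Lambda\le T\big(N-1+\frac{F+1}2\big)$, and Lemma \ref{lem:opt} gives $\OPT\le T(F+2N^2)/2$. Therefore
\[
\frac{\AoI_a(\sigma)}{\OPT(\sigma)}\ge\frac{N^2F^2}{(F+N)(F+2N^2)}\to N^2
\quad\text{as }F\to\infty.
\]
Every other key costs at least $\OPT(\sigma)$. It follows that $\eta^{\mathcal A}\ge1+(N^2-1)/K$.

For completeness, we derive the second term with the input distribution of \cite{BBS}. In each slot, independently, one uniformly random UE is \Good\ and the others are \Bad. Then $\OPT=\Lambda$ and $\E g_i(t)\le N$, so $\E\,\OPT\le N^2T$. Any online policy has at most $T/N$ successes in expectation. By \eqref{eq:count} and Jensen's inequality, its expected cost is at least $N^2T^2/(2(T/N+N))$. Thus $\eta^{\mathcal A}\ge T/(2(T/N+N))$, which tends to $N/2$ as $T\to\infty$.
\end{IEEEproof}

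\subsection{Proof of Theorem \ref{thm:ma}}\label{app:ma}
\begin{IEEEproof}
As observed in \cite{BBS}, \textsf{MA} goes through the UEs cyclically and stays with each until it succeeds. Indeed, a failure preserves the order of the ages, and a success makes the served UE strictly the youngest. Call each stay a \emph{visit}. The last visit may be cut short by the horizon.

During a visit to $\mathrm{UE}_i$, its channel is \Bad\ in every slot except possibly the last. So $g_i\ge k$ in the $k$th slot of the visit. The visits partition the horizon, and hence their lengths $u_v$ satisfy $\sum_vf(u_v)\le\Lambda$.

Each epoch of a given UE is a union of $k\le N$ consecutive visits, and the Cauchy--Schwarz inequality gives
\[
f(u_1+\dots+u_k)\le N\big(f(u_1)+\dots+f(u_k)\big).
\]
Thus each UE costs at most $N\Lambda$, and the total is at most $N^2\Lambda$. Together with \eqref{eq:ideal} and Theorem \ref{thm:lb}, this gives $\eta_1(N)=N^2$.
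\end{IEEEproof}

\subsection{Proof of Proposition \ref{prop:open}}\label{app:open}
\begin{IEEEproof}
Take a key of probability at least $1/K$. It prescribes a fixed schedule for the first $T$ slots. Let $U=\sum f(u)$, summed over the lengths $u$ of the maximal runs of consecutive slots assigned to one UE.

Suppose first that $U\ge T^{3/2}$, and make all channels \Good. During each run some other UE is not served, so the cost is at least $U$. Lemma \ref{lem:opt} gives $\OPT\le N^2T$.

Suppose instead that $U<T^{3/2}$, and make exactly the scheduled channel \Bad\ in each slot. The cost is at least $NT^2/2$. Since $\Lambda\le NT+U$, Lemma \ref{lem:opt} gives $\OPT\le N^2T+T^{3/2}$.

For fixed $N$, the ratio under this key is $\Omega(\sqrt T)$ in both cases. Letting $T\to\infty$ completes the proof.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:drr}}\label{app:drr}
\begin{IEEEproof}
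Fix $\sigma$. A \emph{visit} is now the sequence of transmissions begun at a free slot, truncated at $T$ if necessary. Let $\mathcal V_a$ be the set of visits under the key $a$, and let $u_v$ be the length of the visit $v$. A visit that starts at $s$ has length at most $\lambda(s)$. We use the elementary fact that
\begin{equation}\label{eq:dyadic}
s<s'<s+\lambda(s)\ \Longrightarrow\ \lambda(s')=\lambda(s'-s)\le s'-s.
\end{equation}

\subsubsection{The visits of different keys overlap little}
We claim that
\begin{equation}\label{eq:pack}
\sum_{a=0}^{N-1}\sum_{v\in\mathcal V_a}f(u_v)\le2\Lambda-NT.
\end{equation}
Fix a UE $i$ and a slot $t$. Consider the visits to $\mathrm{UE}_i$, under all keys, that contain $t$. Their starting slots are distinct, because a starting slot $s$ determines the key through $s+a\equiv i\pmod m$. Call $t-s+1$ the \emph{elapsed time} of such a visit. The channel of $\mathrm{UE}_i$ is \Bad\ in the slots $s,\dots,t-1$, so the elapsed time is at most $g_i(t)$.

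Let $s<s'$ be the starting slots of two of these visits. Then $s'\le t<s+\lambda(s)$, and \eqref{eq:dyadic} gives
\[
s'-s\ge\lambda(s')\ge t-s'+1.
\]
Hence $t-s+1\ge2(t-s'+1)$. In increasing order, each elapsed time is thus at least twice the preceding one, and their sum is at most $2g_i(t)-1$. Now sum over $i$ and $t$. A visit of length $u$ contributes $1+\dots+u=f(u)$, which proves \eqref{eq:pack}.

\subsubsection{A long epoch contains many checkpoints}
Fix a key $a$ and put $n=m+1\le N+2$. Below, $y$ ranges over the powers of two $1,2,4,\dots$. A \emph{checkpoint} of an epoch of $\mathrm{UE}_i$ is a pair $(s,y)$ such that
\begin{equation}\label{eq:check}
y\mid s,\qquad s+a\equiv i\pmod m,
\end{equation}
and the slots $s,\dots,s+y-1$ all lie in the epoch. Its \emph{weight} is $y^2$. Since $s$ determines $i$, a pair is a checkpoint of at most one epoch.

Consider an epoch of length $R$, and let $x=\lfloor R/n\rfloor$. As $m$ is odd, \eqref{eq:check} defines one residue class of $s$ modulo $my$. If $j=\lfloor x/y\rfloor\ge1$, then $R\ge jny$. The number of consecutive positions available to $s$ is then $R-y+1\ge jmy$, so there are at least $j$ checkpoints with this $y$. The total weight of the checkpoints of the epoch is therefore at least
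\[
\Phi(x)\equiv\sum_yy^2\lfloor x/y\rfloor.
\]
We have $\Phi(x)\ge x(2x+1)/3$. This is clear for $x=0$. For $x\ge1$, induction and $\lfloor x/2\rfloor\ge(x-1)/2$ give
\[
\Phi(x)=x+4\Phi(\lfloor x/2\rfloor)\ge x+\tfrac23x(x-1)=\tfrac13x(2x+1).
\]
Using $nx\le R$ and $R+1\le n(x+1)$, we obtain
\begin{align}
f(R)&\le\frac{nR}2+\frac{n^2x(x+1)}2\nonumber\\
&=\frac{nR}2+\frac{n^2x}4+\frac{n^2x(2x+1)}4\nonumber\\
&\le\frac34\big(nR+n^2\Phi(x)\big).\label{eq:epoch}
\end{align}

\subsubsection{A checkpoint lies in a long visit}
Let $(s,y)$ be a checkpoint of an epoch of $\mathrm{UE}_i$. We claim that $s$ belongs to a visit of length at least $y$.

If the BS is free at $s$, it starts a visit to $\mathrm{UE}_i$ with the time-out $\lambda(s)\ge y$. The slots $s,\dots,s+y-1$ lie in one epoch of $\mathrm{UE}_i$, so no success occurs before the last of them. The visit thus lasts at least $y$ slots. If the BS is not free at $s$, then $s$ lies in a visit that started at some $s_0<s$. By \eqref{eq:dyadic}, $s-s_0\ge\lambda(s)\ge y$. This proves the claim.

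A visit of length $u$ contains at most $u/y+1$ multiples of $y$. By the claim, the checkpoints $(s,y)$ with $s$ in this visit have total weight at most
\begin{equation}\label{eq:visit}
\sum_{y\le u}(uy+y^2)\le2u^2+\frac43u^2\le\frac{20}3f(u).
\end{equation}

\subsubsection{Summing over the keys}
Sum \eqref{eq:epoch} over all epochs, whose lengths add up to $NT$, and apply \eqref{eq:visit}. This yields
\[
\AoI_a\le\frac34nNT+5n^2\sum_{v\in\mathcal V_a}f(u_v).
\]
Finally, by \eqref{eq:pack} and $N\le n$,
\[
\sum_{a=0}^{N-1}\AoI_a\le\frac34nN^2T+5n^2(2\Lambda-NT)\le10n^2\Lambda.
\]
\end{IEEEproof}

\subsection{Choice of the orders in Theorem \ref{thm:sharp}}\label{app:orders}
We regard an order of the UEs as a word of length $N$ whose letters are the UEs. For $0\le r<N$, let $\pi^r$ be the word obtained from $\pi$ by moving its first $r$ letters to the end. Let $\LCS$ denote the length of a longest common subsequence of two words. Put
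\[
\nu=\log N,\qquad\delta=10\nu\sqrt{K/N}.
\]

\begin{lemma}\label{lem:orders}
For all sufficiently large $N$ and all $K\le N$, there are orders $\pi_1,\dots,\pi_K$ such that the following hold for every $r$ and every set $S$ of $J\ge1$ keys.
\begin{enumerate}
\item[(i)] Every word $w$ of length $G\ge1$ satisfies
\[
\sum_{a\in S}\LCS(\pi_a^r,w)\le5\nu J\sqrt G+3\nu G.
\]
\item[(ii)] Every word that contains each $\pi_a^r$, $a\in S$, as a subsequence has length at least $(1-\delta)NJ$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Choose the orders independently and uniformly at random. For a fixed $r$, the words $\pi_a^r$ are also independent and uniform. We show that each property fails with probability $o(1)$ as $N\to\infty$.

(i) Fix $r$, $S$ and $w$. A given set of $k$ positions of $w$ spells a subsequence of $\pi_a^r$ with probability at most $1/k!$. At least $2^{\LCS(\pi_a^r,w)}$ sets of positions do so. Therefore
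\[
\E\,2^{\LCS(\pi_a^r,w)}\le\sum_{k\ge0}\frac{G^k}{(k!)^2}\le e^{2\sqrt G}\le2^{3\sqrt G}.
\]
By independence and Markov's inequality, the inequality in (i) fails with probability at most
\[
2^{3J\sqrt G-5\nu J\sqrt G-3\nu G}\le N^{-2J-3G}.
\]
There are $N$ choices of $r$, at most $N^J$ of $S$, and $N^G$ of $w$. The total failure probability is at most $N\sum_{J,G\ge1}N^{-J-2G}=o(1)$.

(ii) Let $q=\lceil\sqrt{KN}\rceil$, so that $\delta N\ge5\nu q$. Suppose that a word $w$ violates (ii) for some $r$ and $S$. Its length is below $q^2$, so we can cut it into $q$ consecutive pieces of length at most $q$. An embedding of $\pi_a^r$ in $w$ then cuts $\pi_a^r$ into $q$ consecutive, possibly empty, \emph{arcs}.

Let $U_{a,j}$ be the set of letters in the $j$th arcs of the keys $b\in S$ with $b<a$. Call a position in the $j$th arc of $\pi_a^r$ \emph{repeated} if its letter belongs to $U_{a,j}$. Let $X_a$ be the number of repeated positions of $\pi_a^r$ if $|U_{a,j}|\le q$ for all $j$, and let $X_a=0$ otherwise. This definition involves only the orders and the cut points.

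For the cut points induced by $w$, all letters of the $j$th arcs occur in the $j$th piece. Hence $|U_{a,j}|\le q$ always holds, and $w$ has at least $NJ-\sum_aX_a$ letters. So a violation of (ii) implies that $\sum_{a\in S}X_a>\delta NJ$ for some choice of the cut points.

Now fix $r$, $S$ and the cut points, and reveal the orders one at a time in increasing order of $a$. Condition on the earlier orders, and suppose that all $|U_{a,j}|\le q$. Any $k$ given positions of $\pi_a^r$ are all repeated with probability at most $q^k(N-k)!/N!$. Summing over all sets of positions gives
\[
\E\big[2^{X_a}\mid\text{earlier orders}\big]\le\sum_{k\ge0}\frac{q^k}{k!}\le2^{2q}.
\]
This bound is trivial if some $|U_{a,j}|>q$. By Markov's inequality, $\sum_aX_a>\delta NJ$ has probability at most $2^{2qJ-5\nu qJ}$. There are at most $(N+1)^{qJ}\le2^{2\nu qJ}$ choices of the cut points, so (ii) fails for the given $r$ and $S$ with probability at most $N^{-qJ}$. Since $q\ge3$ for large $N$, the total failure probability is at most $N\sum_{J\ge1}N^{-2J}=o(1)$.
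\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}
\begin{IEEEproof}
Take the orders of Lemma \ref{lem:orders} and fix $\sigma$. Under the key $a$, the visits of \textsf{MA} (see Appendix \ref{app:ma}) follow $\pi_a$ cyclically. All constants in the $O(\cdot)$ notation below are absolute.

\subsubsection{Rounds and gaps}
For each UE, cut the horizon after each of its \Good\ slots, and call the resulting non-empty intervals its \emph{gaps}. Let $W=\sum_\gamma|\gamma|^2$, summed over the gaps $\gamma$ of all UEs. Then $\Lambda=(W+NT)/2$. Every visit is a final segment of a gap of the visited UE. In particular, two visits in the same gap belong to different keys.

Fix $r\in\{0,\dots,N-1\}$. For each key, number the visits $1,2,\dots$, and cut this sequence after every visit whose number is congruent to $r$ modulo $N$. Call the resulting non-empty pieces \emph{rounds}. A round of the key $a$ has at most $N$ visits, and they spell a subsequence of $\pi_a^r$. Let $R_\rho$ be the number of slots in the round $\rho$, and let $Q=Q_r=\sum_\rho R_\rho^2$, summed over the rounds of all keys.

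The rounds of a key are exactly the epochs of one UE, and each UE arises for exactly one $r$. Hence $\sum_a\AoI_a=\sum_r(Q_r+KT)/2$. Since $K\le N$, it suffices to prove, for each $r$, that
\begin{equation}\label{eq:goal}
Q\le\big(1+O(1/\nu)\big)NW.
\end{equation}

\subsubsection{Two consequences of Lemma \ref{lem:orders}}
Given a set $\Gamma$ of gaps, sort it by the last slots, breaking ties arbitrarily, and replace each gap by its UE. This gives a word $w(\Gamma)$. The visits of a round of the key $a$ that lie in gaps of $\Gamma$ spell a common subsequence of $\pi_a^r$ and $w(\Gamma)$. Call a set of rounds \emph{simple} if it contains at most one round of each key.

\emph{Fact A.} In a simple set, select $k_\rho\le k$ visits from each round $\rho$. If the selected visits occupy $G$ distinct gaps, then
\[
\sum_\rho k_\rho^2\le(100\nu^2K+6\nu k)\,G.
\]
Indeed, the rounds with $k_\rho\le10\nu\sqrt G$ contribute at most $100\nu^2KG$. Let $Z$ be the sum of $k_\rho$ over the remaining rounds. Part (i) of the lemma gives $Z\le Z/2+3\nu G$, so these rounds contribute at most $kZ\le6\nu kG$.

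\emph{Fact B.} In a set of $J$ rounds with at most two rounds of each key, at most $8\delta NJ$ visits share their gap with another visit of the set.

To see this, suppose first that the set is simple, and that its $V$ visits occupy a set $\Gamma$ of $G$ gaps. Inserting into $w(\Gamma)$ the $NJ-V$ letters missing from the incomplete rounds gives a word that contains all the relevant $\pi_a^r$. Part (ii) gives $G+NJ-V\ge(1-\delta)NJ$, that is, $V-G\le\delta NJ$. A gap with $j\ge2$ visits contributes $j-1\ge j/2$ to $V-G$. So at most $2\delta NJ$ visits share a gap.

In the general case, keep one round of each key present, chosen uniformly and independently. Two visits in the same gap are both kept with probability at least $1/4$. Taking expectations in the bound for simple sets proves Fact B.

\subsubsection{Batches and types of visits}
For a power of two $x$ and an integer $j\ge0$, the rounds with $x\le R_\rho<2x$ whose first slot lies in $(jx,(j+1)x]$ form a \emph{batch} $\beta$ of \emph{scale} $x_\beta=x$. A batch is simple, because two such rounds of one key would start at least $x$ slots apart. Its rounds lie within its \emph{span} $(jx,(j+3)x]$. Each slot lies in the spans of at most three batches of each scale. Also,
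\begin{equation}\label{eq:batch}
\sum_\beta x_\beta^2\,|\beta|\le Q.
\end{equation}

Put $\epsilon=1/\nu$, $L=\nu^6$ and $D=\nu^8$. A visit of length $u$ in a round $\rho$ is \emph{short} if $u<\epsilon R_\rho/N$, \emph{long} if $u>LR_\rho/N$, and \emph{medium} otherwise. A medium visit is \emph{crowded} if its gap contains another medium visit whose round has length in $[R_\rho/D,DR_\rho]$, and \emph{isolated} otherwise. Write
\[
R_\rho=R^{\rm s}_\rho+R^{\rm i}_\rho+R^{\rm l}_\rho+R^{\rm c}_\rho
\]
for the times that $\rho$ spends in short, isolated, long and crowded visits. We bound the Euclidean norms of these four vectors, indexed by the rounds. Since a round has at most $N$ visits,
\begin{equation}\label{eq:short}
\|R^{\rm s}\|^2\le\epsilon^2Q.
\end{equation}

\subsubsection{Isolated visits}
The rounds of two isolated visits in the same gap differ in length by a factor greater than $D$. Both visits are medium, so their own lengths differ by a factor greater than $\epsilon D/L=1/\epsilon$. The squared lengths of the isolated visits in a gap $\gamma$ thus add up to at most $|\gamma|^2/(1-\epsilon^2)$. Applying the Cauchy--Schwarz inequality within each round gives
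\begin{equation}\label{eq:iso}
\|R^{\rm i}\|^2\le\frac{NW}{1-\epsilon^2}.
\end{equation}

\subsubsection{Long visits}
For a power of two $y$, let $k_{\rho,y}$ be the number of long visits of $\rho$ with length in $[y,2y)$. Then $k_{\rho,y}\le N/L$. Moreover, $k_{\rho,y}>0$ implies $y\le R_\rho<2Ny$. Hence only $O(\nu)$ values of $y$ occur for each round, and only $O(\nu)$ scales occur for each $y$. By the Cauchy--Schwarz inequality,
\[
\|R^{\rm l}\|^2\le O(\nu)\sum_yy^2\sum_\rho k_{\rho,y}^2.
\]
Fix $y$, and let $G_\beta$ be the number of gaps occupied by these visits in the batch $\beta$. As $K\le N/L$, Fact A gives
\[
\sum_{\rho\in\beta}k_{\rho,y}^2\le O(\nu^2N/L)\,G_\beta.
\]
A gap counted in $G_\beta$ has length at least $y$ and ends in the span of $\beta$. It is therefore counted for $O(\nu)$ batches. Consequently,
\begin{equation}\label{eq:long}
\|R^{\rm l}\|^2\le O\Big(\frac{\nu^4N}L\Big)\sum_\gamma\sum_{y\le|\gamma|}y^2\le O(\epsilon^2)\,NW.
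\end{equation}

\subsubsection{Crowded visits}
Let $c_\rho$ be the number of crowded visits of $\rho$. We have both $R^{\rm c}_\rho\le R_\rho$ and $R^{\rm c}_\rho\le c_\rho LR_\rho/N$, so
\[
\|R^{\rm c}\|^2\le\frac LN\sum_\rho c_\rho R_\rho^2.
\]
Write $\beta\sim\beta'$ if the spans of the two batches intersect and their scales differ by a factor of at most $2D$. We allow $\beta'=\beta$. A batch of scale $x$ is related to $O(1+x/x')$ batches of each admissible scale $x'$, and hence to $O(D)$ batches in all.

A crowded visit in $\beta$ shares its gap with another visit in some batch $\beta'$. The two visits end in the same slot, so $\beta'\sim\beta$. Fact B, applied to $\beta\cup\beta'$, gives
\[
\sum_{\rho\in\beta}c_\rho\le8\delta N\sum_{\beta'\sim\beta}\big(|\beta|+|\beta'|\big).
\]
Using $R_\rho<2x_\beta$, $x_\beta\le2Dx_{\beta'}$ and \eqref{eq:batch}, we get
\begin{align*}
\sum_\rho c_\rho R_\rho^2&\le32\delta N\sum_\beta\sum_{\beta'\sim\beta}\big(x_\beta^2|\beta|+4D^2x_{\beta'}^2|\beta'|\big)\\
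&\le O(\delta ND^3)\,Q.
\end{align*}
The assumption $K\le N/\nu^{66}$ gives $\delta LD^3=10\nu^{31}\sqrt{K/N}\le10\epsilon^2$. Hence
\begin{equation}\label{eq:crowd}
\|R^{\rm c}\|^2\le O(\epsilon^2)\,Q.
\end{equation}

\subsubsection{Combining the bounds}
By the triangle inequality and \eqref{eq:short}--\eqref{eq:crowd},
\[
\sqrt Q\le\big(1+O(\epsilon)\big)\sqrt{NW}+O(\epsilon)\sqrt Q.
\]
For large $N$, rearranging and squaring gives \eqref{eq:goal}. This proves the bound on $\sum_a\AoI_a$. Drawing the key uniformly and using \eqref{eq:ideal} gives the upper bound on $\eta_K(N)$, and Theorem \ref{thm:lb} gives the lower bound.
\end{IEEEproof}

\end{document}
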